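# Polylogarithmic parallel time for dynamic quadratic programs with few switches between given active-set patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** Cyclic reduction solves one Newton system of an $N$-stage quadratic program (QP) in $O(\log N)$ parallel steps, but interior-point bounds on the number of such systems grow like $\sqrt N$. We consider feasible, strictly convex problems with at most $n$ variables and inequalities per stage. We suppose that an optimal working set consists of $s$ time intervals, each of which is a single stage or follows one of $\ell$ given patterns. The order of the patterns and the switching times are unknown. We give a deterministic dual method that reaches accuracy $\varepsilon$ in $s^2\log^2(\Omega/\varepsilon)\,(\ell n\log N)^{O(1)}$ steps of exact real arithmetic on $O(N)$ processors. Here $\Omega$ bounds the data, the inverse stage Hessians and the optimal multipliers. The result covers warm starts that are wrong on few stages, and warm starts whose few junctions have moved arbitrarily far. For a fixed number of control inputs it also covers cold starts on problems with few junctions.

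**Keywords** Quadratic programming · Model predictive control · Warm start · Switching structure · Parallel complexity

**Mathematics Subject Classification** 90C20 · 49M29 · 68W10

## 1 Introduction

Model predictive control and sequential methods for optimal control spend much of their time on QPs of the form

$$
\begin{aligned}
\min_z\ & \sum_{k=0}^N \Big(\tfrac12 z_k^\top H_kz_k+g_k^\top z_k\Big)\\
\text{s.t. }& E_{k+1}z_{k+1}=C_kz_k+c_k, && k=0,\dots,N-1,\\
& D_kz_k\le d_k, && k\in\mathcal S:=\{0,\dots,N\}.
\end{aligned}\tag{P}
$$

The vector $z_k$ stacks $n_x\ge1$ states and $n_u$ inputs, $E_k=[\,I\ \ 0\,]$, and $D_k$ has $n_d\ge1$ rows. Two-sided bounds and initial values are written as pairs of rows. We put $n:=\max(n_x+n_u,n_d)$. Throughout, $N\ge2$, every $H_k$ is positive definite, and (P) is feasible, with solution $z^*$.

Frasch, Sager and Diehl [9] sought a solver for (P) that exploits the stage structure, profits from the active set of the previous problem, and runs in parallel. One iteration of their dual Newton strategy takes $O(\log N)$ parallel time by cyclic reduction; see also [18, 20, 22]. They prove finite termination but give no bound on the number of iterations. This leaves open whether knowledge about the active set can make the *whole solve* run in time polylogarithmic in $N$.

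Interior-point methods exploit the same structure [19] and need $O(\sqrt{nN}\log(nN/\varepsilon))$ iterations, see for example [23]. Replacing the number of constraints by the rank [13] does not help, since the rank is in general proportional to $N$. The algorithms for small treewidth [7, 11] achieve nearly linear work, but still take about $\sqrt N$ consecutive steps. Warm-start bounds such as [24] involve the size of the perturbation and a condition number. Overlapping decompositions rely on a decay of sensitivities [21]. The parallel algorithms of [6] require bounded treedepth, which a long horizon does not have.

Parametric active-set methods [8] use the previous active set directly. They spend an iteration on each changed constraint, and parametric paths can be exponentially long [10]. On a fine time grid, moving a single junction between a free and a constrained arc may already change a number of constraints proportional to $N$. Allowing many changes per iteration does not by itself remove this effect. For obstacle problems, the iteration count of the primal-dual active-set strategy asymptotically doubles with each mesh refinement [17].

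In this paper we show that unknown switching times cost only polylogarithmic factors. We are given $\ell$ candidate active-set patterns, and suppose that an optimal working set consists of $s$ intervals, each of which follows a candidate or is a single stage. Theorem 6 states that (P) can then be solved to accuracy $\varepsilon$ in

$$
s^2\log^2(\Omega/\varepsilon)\,(\ell\, n\log N)^{O(1)}\tag{1}
$$

parallel arithmetic steps on $2N+1$ processors. The exponent is an absolute constant, and $\Omega$ bounds the data, the $H_k^{-1}$ and the optimal multipliers. No stability, controllability or strict complementarity is assumed. Trying all switching times in parallel would instead take on the order of $N^{s-1}$ linear solves. We are not aware of an earlier bound for this class that combines polylogarithmic time in $N$, nearly linear work, and polynomial dependence on $n$, $s$ and the number of digits.

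The proof has three parts. First, the optimal multiplier is a sum of $O(s\log N)$ elements from a known family of $O(N)$ low-dimensional cones. Second, this sparsity lets us work with points that are central on most cones rather than on all. Third, such points are reached in few steps, because the cyclic reduction tree allows the large entries of a Newton direction to be removed (Theorem 3).

Several ideas are borrowed. The reweighting of the cones is Clarkson's [4]. The determinant argument of Sect. 3.1 is in the spirit of barycentric spanners [1]. Newton steps confined to a box appear in [5]. Theorem 3 combines multiplicative weights over least-squares solutions [3] with a Calderón–Zygmund stopping time [2], and proceeds bottom-up as [14] does for flows.

The closest sparsity-dependent results known to us concern other problems. Maiti et al. [15] solve matrix games whose equilibria have small support by reading few rows and columns; their algorithm ranges over all supports and bounds queries rather than time. Kelner et al. [12] use a similar hierarchical decomposition to remove conditioning from sparse regression.

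## 2 Method description

### 2.1 Dual formulation

We dualize the dynamics with multipliers $\lambda_1,\dots,\lambda_N$ and the inequalities with multipliers $\mu_0,\dots,\mu_N$. Terms containing $\lambda_0$ or $\lambda_{N+1}$ are omitted. With

$$
r_k:=g_k-E_k^\top\lambda_k+C_k^\top\lambda_{k+1}+D_k^\top\mu_k,
$$

the Lagrangian is minimized by $z_k=-H_k^{-1}r_k$, and the negated dual function is

$$
\varphi(\lambda,\mu)=\sum_{k\in\mathcal S}\Big(\tfrac12r_k^\top H_k^{-1}r_k-c_k^\top\lambda_{k+1}+d_k^\top\mu_k\Big).\tag{2}
$$

Its gradient in $\lambda$ is the residual of the dynamics, and its gradient in $\mu_k$ is the slack $d_k-D_kz_k$.

The rows of the dynamics are linearly independent because of the blocks $E_k$. Hence $f(\mu):=\min_\lambda\varphi(\lambda,\mu)$ is a convex quadratic function, and the associated trajectory $z(\mu)$ satisfies the dynamics. Let $f^*:=\min_{\mu\ge0}f(\mu)$. Expanding $\varphi$ at an optimal multiplier, where the first-order term is nonnegative, gives

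$$
\tfrac12\|z(\mu)-z^*\|_H^2\le f(\mu)-f^*\qquad\text{for all }\mu\ge0,\tag{3}
$$

where $\|z\|_H^2:=\sum_kz_k^\top H_kz_k$.

### 2.2 Characterization of the optimal multipliers

**Definition 1** A *working set* is a sequence $\mathcal W=(\mathcal W_0,\dots,\mathcal W_N)$ of subsets of $\{1,\dots,n_d\}$. It is *optimal* if its rows are tight at $z^*$, are linearly independent together with the rows of the dynamics, and contain the support of $\mu^*$ for some optimal multiplier $(\lambda^*,\mu^*)$.

An optimal working set always exists, by Carathéodory's theorem applied modulo the rows of the dynamics. If the linear independence constraint qualification holds, the active set is one.

**Definition 2** Let $\ell\ge1$ arbitrary working sets be given, which we call *patterns*. A working set *has $s$ pieces* if $\mathcal S$ can be partitioned into at most $s$ intervals, each of which is a single stage or an interval on which the working set agrees with one of the patterns.

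Until the end of Sect. 5 we assume that some optimal working set $\mathcal W^*$ has $s$ pieces. We write $(\lambda^*,\mu^*)$ for its multiplier. The number $\Omega\ge2$ bounds the absolute values of all entries of the data of (P), of the $H_k^{-1}$, and of $(\lambda^*,\mu^*)$. The algorithm receives the patterns, $s$, $\Omega$ and a tolerance $0<\varepsilon\le\frac12$.

Let $\mathcal T$ be the binary tree of intervals obtained by repeatedly halving $\mathcal S$. It has $2N+1$ nodes and $h:=\lceil\log_2(N+1)\rceil+1$ levels. To each node $J$ we attach a space $V_J$ of vectors indexed by the inequality rows in $J$. For a leaf, $V_J:=\mathbb R^{n_d}$.

For an inner node $J=\{i,\dots,j\}$ and a pattern, take the terms of (2) with $k\in J$ and set the entries of $\mu$ outside the pattern to zero. Call the remaining entries and $\lambda_{i+1},\dots,\lambda_j$ the *inner variables*. If the Hessian in the inner variables is singular, we discard the pattern for this node. Otherwise the minimizer over the inner variables is affine in $(\lambda_i,\lambda_{j+1})$, so its $\mu$-parts span a space of dimension at most $2n+1$.

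We let $V_J$ be the sum of these spaces and the line through the all-ones vector $\mathbf 1$. Thus

$$
\mathbf 1\in V_J,\qquad \dim V_J\le q:=\ell(2n+1)+1\qquad\text{for all }J\in\mathcal T .
$$

**Lemma 1** *There is a set $\mathcal B$ of at most $\kappa:=2hs$ nodes that partitions $\mathcal S$ and satisfies $\mu^*|_J\in V_J$ for all $J\in\mathcal B$.*

*Proof* Split each piece into the maximal nodes contained in it. There are at most two of these on each level. For leaves there is nothing to show.

On an inner node $J$ of this partition, $\mathcal W^*$ agrees with a pattern. The Hessian in the inner variables is a Gram matrix of rows of $\mathcal W^*$ and of the dynamics, so it is nonsingular. These variables occur only in the terms of (2) with $k\in J$. The derivatives of $\varphi$ with respect to them vanish at $(\lambda^*,\mu^*)$, since the corresponding rows are tight. Hence $\mu^*|_J$ is the $\mu$-part of the minimizer for $(\lambda_i^*,\lambda_{j+1}^*)$. □

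### 2.3 A barrier function on the tree

**Definition 3** A *frame* at $J$ is an entrywise nonnegative matrix $G_J$ whose columns form a basis of $V_J$. Its volume is $\operatorname{vol}G_J:=\det(G_J^\top G_J)^{1/2}$. It is *balanced* if

$$
G_Jv\ge0\quad\Longrightarrow\quad \mathbf 1^\top v\ge\frac{\|v\|_\infty}{2q}.\tag{4}
$$

The method keeps one frame per node. We pad the frames with zero rows and place them side by side in a matrix $G$ with $m\le q(2N+1)$ columns. The current multiplier is $\mu=G\mathbf 1\ge0$.

The initial frame $G_J^0$ of a leaf is the identity. For an inner node its columns are $\mathbf 1$ and the vectors $\mathbf 1+u$, where $u$ runs through an orthonormal basis of $V_J\cap\mathbf 1^\perp$. All entries lie in $[0,2]$, and $\operatorname{vol}G_J^0\ge1$. We put $\mu^0:=G^0\mathbf 1$ and

$$
\beta:=\frac{\varepsilon}{\Omega n(N+1)},\qquad F(\mu):=f(\mu)+\beta\,\mathbf 1^\top\mu,
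$$

$$
\Delta_0:=1+\varphi(0,\mu^0)+\|\mu^0\|_1+\Omega\,(\|c\|_1+\|d\|_1),
$$

where $c$ and $d$ stack the $c_k$ and $d_k$. Equation (2) gives $f^*\ge-\Omega(\|c\|_1+\|d\|_1)$. Therefore $\Delta_0\ge1$ and

$$
F(\mu^0)\le f^*+\Delta_0,\qquad F(\mu^*)\le f^*+\varepsilon,\qquad F(\mu)\ge f^*+\beta\|\mu\|_1\quad(\mu\ge0).\tag{5}
$$

For $\tau>0$ and positive node weights $p_J$ with sum one, we use the barrier function

$$
\Phi(G):=\frac{F(G\mathbf 1)-f^*}{\tau}-\sum_{J\in\mathcal T}p_J\ln\operatorname{vol}G_J .
$$

The constant $f^*$ serves only the analysis. For a set $\mathcal F$ of nodes, $p(\mathcal F)$ is its total weight. We also write $p\in\mathbb R^m$ for the vector with entry $p_J$ at each column of $G_J$, so that $\mathbf 1^\top p\le q$.

### 2.4 Solution by a reweighted Newton method

A Newton step multiplies column $i$ of $G$ by $1+\delta_i$. Put

$$
\gamma:=\tau^{-1}G^\top\nabla F(G\mathbf 1)-p,\qquad A:=\tau^{-1}G^\top(\nabla^2F)\,G\succeq0 .
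$$

Since $-\ln(1+a)\le-a+a^2$ for $|a|\le\frac12$, a step with $\|\delta\|_\infty\le\frac12$ changes $\Phi$ by at most

$$
\gamma^\top\delta+\delta^\top(A+\operatorname{diag}p)\,\delta.\tag{6}
$$

Fix $t:=1/(80q^3\kappa)$. In Sect. 3 we construct a regularization $\nu\ge0$ with $\|\nu\|_1\le t$, which defines

$$
\mathcal M:=A+\operatorname{diag}(p+\nu),\qquad \hat\delta:=-\mathcal M^{-1}\gamma,\qquad \xi:=\operatorname{diag}(p+\nu)\,\hat\delta .
$$

Whenever $\gamma^\top\mathcal M^{-1}\gamma\ge t$, the construction also yields a direction $\bar\delta$ with

$$
\gamma^\top\bar\delta=1,\qquad \bar\delta^\top(A+\operatorname{diag}p)\,\bar\delta\le\frac3t,\qquad \|\bar\delta\|_\infty\le\frac{\sqrt\Gamma}{t}.\tag{7}
$$

The number $\Gamma\ge1000$ is defined in Theorem 3 and is polynomial in $q$ and $h$. The step size is $\alpha:=t/(6\sqrt\Gamma)$.

**Algorithm 1: One iteration**

1. Apply Lemma 2 to every frame, and let $\mathcal F_1$ be the set of nodes whose frames were changed. If $p(\mathcal F_1)>1/(4\kappa)$, end the iteration.
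2. Compute $\gamma$, $\nu$ and $\hat\delta$ for the current frames.
3. If $\gamma^\top\mathcal M^{-1}\gamma\ge t$, take the step $\delta=-\alpha\bar\delta$ and end the iteration.
4. Otherwise *report* the set $\mathcal F:=\mathcal F_1\cup\{J:\|\xi_J\|_1>p_J/(2q)\}$.

**Algorithm 2: Solution of (P)**

Compute all $V_J$ and $G_J^0$, and set $\bar\mu:=\mu^0$, $\Delta:=\Delta_0$ and $\theta:=\varepsilon/\Delta_0$. While $\Delta>\varepsilon$, perform the following *phase*.

1. Halve $\Delta$, set $\tau:=\Delta/(2q)$, and make the node weights uniform.
2. Perform $\lceil6\kappa\ln(2N+1)\rceil$ *rounds*, each as follows.
   - Set $G_J:=\theta G_J^0$ at inner nodes, and $G_{\{k\}}:=\operatorname{diag}\big((1-\theta)\bar\mu_k+\theta\mathbf 1\big)$ at leaves.
   - Repeat Algorithm 1 until it reports a set $\mathcal F$.
   - If $F(G\mathbf 1)<F(\bar\mu)$, set $\bar\mu:=G\mathbf 1$.
   - Double $p_J$ for all $J\in\mathcal F$ and renormalize the weights.

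Finally, return $\bar\mu$ and $z(\bar\mu)$.

## 3 Algorithmic details

We count exact real operations $+,-,\times,\div,\sqrt{\cdot}$ and comparisons, with one processor per tree node.

### 3.1 Improvement of the frames

**Lemma 2** *In $(qh)^{O(1)}$ parallel steps one can either certify that $G_J$ is balanced, or find a frame $G_J'$ with*

$$
G_J'\mathbf 1=G_J\mathbf 1,\qquad \ln\operatorname{vol}G_J'\ge\ln\operatorname{vol}G_J+\frac1{256q^3}.
$$

*Proof* Since $\mathbf 1\in V_J$, no row of $G_J$ vanishes. Let $a_i^\top$ be the rows, scaled to have sum one. For each column index $j$ define

$$
\psi_j(v):=\max\Big\{\frac1q\Big(\frac1{2q}-v_j+\mathbf 1^\top v\Big),\ \max_i\,(-a_i^\top v)\Big\}.
$$

Suppose that $v$ violates (4), with $\|v\|_\infty=1$, and let $v_j$ be its largest entry. We have $v_j\ge0$ because $G_Jv\ge0$. If $v_j\ge1/q$, then $v_j-\mathbf 1^\top v>1/(2q)$. Otherwise some entry equals $-1$, so $\mathbf 1^\top v\le-1/q$ and the same inequality holds. Hence, if the frame is not balanced, some $\psi_j$ has a nonpositive minimum on the cube $\|v\|_\infty\le1$.

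Each $\psi_j$ is convex and 1-Lipschitz in the Euclidean norm. Starting from zero, the projected subgradient method minimizes it on the cube to accuracy $\eta:=1/(8q^2)$ in $O(q/\eta^2)$ steps [16, Sect. 3.2]. Each step takes one maximum over the rows. If we find no $j$ and $v$ with $\psi_j(v)\le\eta$, the frame is balanced.

Otherwise we replace $v$ by $v+\eta\mathbf 1$, after which

$$
G_Jv\ge0,\qquad\|v\|_\infty\le2,\qquad v_j-\mathbf 1^\top v\ge\frac1{2q}-2q\eta=\frac1{4q}.
$$

Let $e_j$ be the $j$th unit vector and $\vartheta:=1/(32q^2)$. Put $U:=I-\vartheta\operatorname{diag}v+\vartheta ve_j^\top$ and $G_J':=G_JU$. Then $U\mathbf 1=\mathbf 1$ and $G_J'\ge0$. As $U_{jj}=1$ and only column $j$ of $U$ has off-diagonal entries,

$$
\ln\det U=\sum_{i\ne j}\ln(1-\vartheta v_i)\ge\frac{\vartheta}{4q}-4q\vartheta^2=\frac1{256q^3}.\qquad\square
$$

### 3.2 Structure of the Newton system

**Definition 4** Consider a binary tree with $h$ levels in which every node owns some real variables, at least one of them *marked*. A *tree quadratic* is a sum of positive semidefinite quadratic forms, one per node, each involving only variables owned by that node and its ancestors. It has *width* at most $w$ if at most $w$ variables are owned along any path from the root to a leaf.

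Note that $h\le w$. In our case, $J$ owns the entries of $\delta$ that belong to $G_J$, and these are the marked variables. The node that splits the horizon between stages $k-1$ and $k$ also owns an unmarked vector $\tilde\lambda_k\in\mathbb R^{n_x}$. Then

$$
Q(\delta,\tilde\lambda):=\delta^\top\operatorname{diag}(p)\,\delta+\frac1\tau\sum_{k\in\mathcal S}\big\|-E_k^\top\tilde\lambda_k+C_k^\top\tilde\lambda_{k+1}+D_k^\top(G\delta)_k\big\|^2_{H_k^{-1}}\tag{8}
$$

is a tree quadratic of width at most $2hq$, with the $k$th summand assigned to the leaf $\{k\}$. It is positive definite, and

$$
\min_{\tilde\lambda}Q(\delta,\tilde\lambda)=\delta^\top(A+\operatorname{diag}p)\,\delta.\tag{9}
$$

### 3.3 Regularization and a bounded direction

A Newton direction is controlled only in a Euclidean norm, so single entries may exceed the typical one by a factor $\sqrt m$. This is what restricts the step size of interior-point methods. For tree quadratics, a small regularization reduces this factor to a polynomial in $w$ and $\log m$.

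**Theorem 3** (Bounded directions) *Let $Q$ be a positive definite tree quadratic of width at most $w$ with $m$ marked variables, let $\gamma\ne0$, and let $t>0$. Put*

$$
K:=\lceil2hw\ln(2m)\rceil+1,\qquad\Gamma:=1000\,w^2K .
$$

*In $(w\log 2m)^{O(1)}$ parallel steps one can compute positive weights $\nu$ on the marked variables, with $\|\nu\|_1\le t$, and a vector $x$ such that*

$$
\gamma^\top x=1,\qquad Q(x)\le3\sigma,\qquad x_i^2\le\frac{\Gamma\sigma}t\ \text{ for all marked }i,
$$

*where $\sigma:=\min\{Q(y)+\sum_i\nu_iy_i^2:\gamma^\top y=1\}$.*

*Proof* For a node $I$, let $M_I$ be the set of marked variables in its subtree, and let $Q_I$ be the sum of the forms in the subtree. Consider vectors $x$ of values for the variables of the subtree and of the ancestors of $I$. The *boundary data* $\partial_Ix$ consist of the ancestors' values and the partial sum $\sum\gamma_ix_i$ over the subtree. They range over a linear space of dimension at most $w$.

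For positive weights $\nu$ on $M_I$, define on this space the quadratic form

$$
S_I^\nu(b):=\min\Big\{Q_I(x)+\sum_{i\in M_I}\nu_ix_i^2:\ \partial_Ix=b\Big\}.
$$

It is nondecreasing in $\nu$, and $S_I^{a\nu}\preceq aS_I^\nu$ for $a\ge1$. In particular its kernel does not depend on $\nu$.

The form, and a minimizer that is linear in $b$, are obtained by a *sweep*: we eliminate from the leaves upward and then substitute downward. At each node this amounts to a parametric equality-constrained convex QP in $O(w)$ variables. A sweep therefore takes $O(hw^3)$ parallel steps.

An *$(I,t)$-record* consists of positive weights $\nu$ on $M_I$ with $\|\nu\|_1\le t$ and a linear map $X$ with $\partial_IXb=b$, such that for all $b$

$$
Q_I(Xb)\le(1+1/h)^{h_I}S_I^\nu(b),\qquad (Xb)_i^2\le\frac\Gamma t\,S_I^\nu(b)\quad(i\in M_I).\tag{10}
$$

Here $h_I$ is the number of levels of the subtree. At the root, $b$ is the scalar $\gamma^\top x$ and $(1+1/h)^h<3$. A record at the root, evaluated at $b=1$, thus proves the theorem. We construct a $(J,t)$-record for an arbitrary budget $t$ from records of the proper descendants of $J$. The constant $\Gamma$ is the same on all levels.

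*Step 1: Trial weights.* Put $t_0:=t/(6wK)$. For a probability vector $\pi$ on $M_J$, let

$$
\omega_i:=\frac{t_0}2\Big(\pi_i+\frac1{|M_J|}\Big),\qquad\omega(I):=\sum_{i\in M_I}\omega_i .
$$

For each proper descendant $I$ of $J$, with parent $I^\uparrow$, take an $(I,t_I)$-record $(\nu^I,X^I)$ with

$$
\tfrac12\omega(I^\uparrow)<t_I\le\omega(I^\uparrow).
$$

We define $\omega^+$ by giving weight $\omega(I)$ to each marked variable owned by a node $I$ of the subtree of $J$, and then adding all the $\nu^I$. Clearly $\omega^+\ge\omega$. The first part has total weight at most $wt_0$, and the second at most $2ht_0$. Hence

$$
\|\omega^+\|_1\le3wt_0=\frac t{2K}.
$$

*Step 2: Attempts.* Initially $\nu_i:=t/(2m)$ on $M_J$. An *attempt* sets $R:=S_J^\nu$, starts with uniform $\pi$, and makes $T:=\lceil\Gamma\ln(2m)\rceil$ *trials*. Each trial forms $\omega^+$ and tests whether

$$
S_J^{\nu+\omega^+}\preceq(1+1/h)\,R.\tag{11}
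$$

If the test fails, we replace $\nu$ by $\nu+\omega^+$ and begin a new attempt.

Each failure multiplies the determinant of $R$, on a fixed complement of its kernel, by more than $1+1/h$. After $K$ failures we would still have $\|\nu\|_1\le t$, so every weight would be at most $2m$ times its initial value. The determinant would then have grown by at most $(2m)^w<(1+1/h)^K$, a contradiction. Therefore one of the first $K$ attempts passes all its tests. Steps 3 and 4 describe its trials.

*Step 3: Removal of large entries.* Let $b_1,\dots,b_r$, with $r\le w$, be an $R$-orthonormal basis of a complement of $\ker R$. For a linear map $Z$ put $|Z|_i:=\big(\sum_j(Zb_j)_i^2\big)^{1/2}$. If the coordinates of $Z$ in $M_J$ vanish on $\ker R$, then

$$
(Zb)_i^2\le|Z|_i^2\,R(b)\qquad(i\in M_J).\tag{12}
$$

Let $Y$ be the linear minimizer for the weights $\nu+\omega^+$. Define the energy of a subtree by

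$$
\mathcal E(I):=\sum_{j=1}^rQ_I(Yb_j)+\sum_{i\in M_I}(\nu_i+\omega_i^+)\,|Y|_i^2 ,
$$

and put $\rho:=\sqrt{2w/t_0}$. By (11), $\mathcal E(J)\le2w=\rho^2t_0$.

Call $I$ *heavy* if $\mathcal E(I)>2\Gamma\rho^2\omega(I)$. The node $J$ is not heavy. Let $\mathcal H$ be the set of maximal heavy nodes below $J$. Their subtrees are disjoint, so

$$
\sum_{I\in\mathcal H}\omega(I)\le\frac{\mathcal E(J)}{2\Gamma\rho^2}\le\frac{t_0}{2\Gamma}.\tag{13}
$$

We obtain $Zb$ from $Yb$ by replacing the values in the subtree of each $I\in\mathcal H$ by those of $X^I\partial_IYb$. The map $Z$ is linear. The replacement preserves the partial sums, so $\partial_JZb=b$. It also leaves the values of all forms outside these subtrees unchanged.

Since $\nu^I\le\omega^+$ on $M_I$,

$$
S_I^{\nu^I}(\partial_IYb)\le Q_I(Yb)+\sum_{i\in M_I}\omega_i^+(Yb)_i^2.\tag{14}
$$

Combining this with (10) and (11) gives

$$
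Q_J(Zb)\le(1+1/h)^{h_J-1}S_J^{\nu+\omega^+}(b)\le(1+1/h)^{h_J}R(b).\tag{15}
$$

If $R(b)=0$, then $Yb$ vanishes on $M_J$, and so does $Zb$ by (10) and (14). Thus (12) applies to $Z$.

For $I\in\mathcal H$ the parent $I^\uparrow$ is not heavy. For $i\in M_I$, relations (10) and (14) therefore give

$$
|Z|_i^2\le\frac{\Gamma\,\mathcal E(I)}{t_I}\le\frac{2\Gamma\,\mathcal E(I^\uparrow)}{\omega(I^\uparrow)}\le4\Gamma^2\rho^2 .
$$

Any other $i\in M_J$ is owned by a node $I$ that is not heavy, and $\omega_i^+\ge\omega(I)$. Then $|Z|_i^2=|Y|_i^2\le\mathcal E(I)/\omega(I)\le2\Gamma\rho^2$.

By the Cauchy–Schwarz inequality and (13),

$$
\sum_i\omega_i|Z|_i\le\sqrt{t_0\,\mathcal E(J)}+2\Gamma\rho\cdot\frac{t_0}{2\Gamma}\le2\rho t_0 .
$$

Since $\omega\ge t_0\pi/2$, we have shown

$$
\max_i|Z|_i\le2\Gamma\rho,\qquad\sum_i\pi_i|Z|_i\le4\rho.\tag{16}
$$

*Step 4: Averaging.* At the end of each trial put $u_i:=|Z|_i/(2\Gamma\rho)\in[0,1]$, multiply $\pi_i$ by $1+u_i$, and renormalize. By (16), the normalizing factor is at most $1+2/\Gamma$. Using $2^u\le1+u$ on $[0,1]$, we get for every $i$

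$$
2^{\sum u_i}\le\prod(1+u_i)\le m\,e^{2T/\Gamma}\le e^{3T/\Gamma},
$$

where sum and product run over the $T$ trials. Hence the mean of $|Z|_i$ over the trials is at most $6\rho/\ln2<9\rho$.

Let $X$ be the mean of the $T$ maps $Z$. Then $\partial_JXb=b$, and (15) holds for $X$ by convexity. Moreover,

$$
|X|_i^2\le81\rho^2=\frac{972\,w^2K}{t}\le\frac\Gamma t .
$$

By (12), the pair $(\nu,X)$ is a $(J,t)$-record.

*Step 5: Cost.* The budgets requested in Step 1 satisfy $t/(24wKm)<t_I<t$. It therefore suffices to compute, at depth $i$, the records whose budget is $2^{-j}$ times that of the root, for $0\le j\le i\lceil\log_2(24wKm)\rceil$. Each record takes at most $KT$ trials of $w^{O(1)}$ parallel steps, plus the logarithmic cost of selecting the budgets. We proceed from the leaves upward. The nodes of one level are treated concurrently, since their subtrees are disjoint. □

We apply Theorem 3 to (8), with $w=2hq$ and with $\gamma$ extended by zeros on $\tilde\lambda$. By (9), $\sigma=1/(\gamma^\top\mathcal M^{-1}\gamma)$. If $\gamma^\top\mathcal M^{-1}\gamma\ge t$, the marked part $\bar\delta$ of $x$ thus satisfies (7). If $\gamma=0$, we simply take $\nu=0$.

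## 4 Convergence of the algorithm

We first show that an iteration either makes progress, or confines every obstruction to near-optimality to a set of small weight.

**Lemma 4** (Effect of one iteration) *An iteration that does not report a set decreases $\Phi$ by at least $\alpha/2$. If it reports $\mathcal F$, then $p(\mathcal F)\le1/(2\kappa)$. If moreover $\mathcal F\cap\mathcal B=\emptyset$, then $F(G\mathbf 1)-F(\mu^*)\le2q\tau$.*

*Proof* Step 1 keeps $G\mathbf 1$ fixed and does not increase $\Phi$. If the iteration ends there, $\Phi$ decreases by at least $1/(1024q^3\kappa)\ge\alpha/2$. In Step 3 we have $\|\delta\|_\infty\le\frac16$. By (6) and (7), $\Phi$ then changes by at most $-\alpha+3\alpha^2/t\le-\alpha/2$.

Now suppose that Step 4 is reached. Then $\hat\delta^\top\mathcal M\hat\delta<t$, which implies

$$
\sum_Jp_J\|\hat\delta_J\|_2^2\le t,\qquad\sum_i\nu_i|\hat\delta_i|\le t,\qquad\|\xi\|_1\le\sqrt{(q+t)\,t}.
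$$

If $\|\xi_J\|_1>p_J/(2q)$, then $\|\hat\delta_J\|_1>1/(4q)$, or the sum of $\nu_i|\hat\delta_i|$ over the columns of $G_J$ exceeds $p_J/(4q)$. In the first case $\|\hat\delta_J\|_2^2>1/(16q^3)$, so these nodes have total weight at most $16q^3t$. The nodes of the second kind have total weight at most $4qt$. Therefore

$$
p(\mathcal F)\le\frac1{4\kappa}+20q^3t=\frac1{2\kappa}.
$$

For the last claim let $\mu:=G\mathbf 1$, $\hat\mu:=\mu+G\hat\delta$ and $y:=\nabla F(\hat\mu)$. The point $\hat\mu$ need not be nonnegative. The Newton equation gives

$$
G^\top y=\tau(\gamma+p+A\hat\delta)=\tau(p-\xi).
$$

Let $J\in\mathcal B$. By Lemma 1, $\mu^*|_J=G_Jv\ge0$ for some $v$. Since $J\notin\mathcal F$, the frame is balanced, and

$$
(y|_J)^\top\mu^*|_J=\tau\big(p_J\mathbf 1^\top v-\xi_J^\top v\big)\ge\tau\Big(\frac{p_J}{2q}-\|\xi_J\|_1\Big)\|v\|_\infty\ge0 .
$$

Summing over the partition $\mathcal B$ yields $y^\top\mu^*\ge0$. As $F$ is a convex quadratic,

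$$
F(\mu^*)\ge F(\hat\mu)+y^\top(\mu^*-\hat\mu),\qquad F(\mu)=F(\hat\mu)+y^\top(\mu-\hat\mu)+\tfrac\tau2\,\hat\delta^\top A\hat\delta .
$$

Subtracting, we obtain

$$
F(\mu)-F(\mu^*)\le y^\top\mu+\frac{\tau t}2\le\tau\Big(q+\sqrt{(q+t)t}+\frac t2\Big)\le2q\tau.\qquad\square
$$

**Theorem 5** (Iteration bound) *Let $L:=\ln(\Delta_0/\beta)$. Under the assumptions of Sect. 2.2, Algorithm 2 performs $O(\kappa^2L^2hq^4\sqrt\Gamma)$ iterations and returns $\bar\mu\ge0$ with $f(\bar\mu)-f^*\le2\varepsilon$.*

*Proof* We show by induction that $F(\bar\mu)-F(\mu^*)\le\Delta$ holds between phases. Initially this follows from (5). Consider a phase after $\Delta$ has been halved, so that $F(\bar\mu)-F(\mu^*)\le2\Delta$ and $\varepsilon<2\Delta$.

*Each round is short.* It starts from $G\mathbf 1=(1-\theta)\bar\mu+\theta\mu^0$. By convexity and (5),

$$
F(G\mathbf 1)-f^*\le2\Delta+2\varepsilon\le6\Delta=12q\tau .
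$$

All frames start with volume at least $\theta^q$. Hence initially $\Phi\le12q+q\ln(1/\theta)\le12q+qL$.

At any time, each column of $G$ is nonnegative and dominated by $\mu=G\mathbf 1$. Hadamard's inequality gives $\operatorname{vol}G_J\le\max(1,\|\mu\|_1)^q$. With (5) and $q\tau\le\Delta_0$, we find

$$
\Phi\ge\frac\beta\tau\|\mu\|_1-q\ln\max(1,\|\mu\|_1)\ge-q\ln\max\Big(1,\frac{q\tau}\beta\Big)\ge-qL .
$$

By Lemma 4, a set is reported after $O(qL/\alpha)=O(\kappa Lq^4\sqrt\Gamma)$ iterations.

*Some round succeeds.* Suppose that each of the first $j$ rounds of the phase reports a node of $\mathcal B$. Consider unnormalized weights that start at one. Some node of $\mathcal B$ has been doubled at least $j/\kappa$ times, while the total weight has grown by a factor of at most $1+1/(2\kappa)$ per round. Thus

$$
2^{j/\kappa}\le(2N+1)\,e^{j/(2\kappa)},
$$

which forces $j<6\kappa\ln(2N+1)$. So some round of the phase has $\mathcal F\cap\mathcal B=\emptyset$. From then on $F(\bar\mu)-F(\mu^*)\le2q\tau=\Delta$, by Lemma 4. This completes the induction.

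There are $O(L)$ phases of $O(\kappa h)$ rounds each. At termination,

$$
f(\bar\mu)\le F(\bar\mu)\le F(\mu^*)+\varepsilon\le f^*+2\varepsilon.\qquad\square
$$

## 5 Concurrency and total complexity

**Theorem 6** (Parallel solution time) *Let (P) be feasible with all $H_k\succ0$. Suppose that an optimal working set has $s$ pieces with respect to $\ell$ given patterns, and that $\Omega\ge2$ bounds the entries of its multiplier, of the data and of the $H_k^{-1}$. Given $s$, $\Omega$ and $0<\varepsilon\le\frac12$, one can deterministically compute $\mu\ge0$ and a trajectory $z$ that satisfies the dynamics, with*

$$
\tfrac12\|z-z^*\|_H^2\le f(\mu)-f^*\le\varepsilon,
$$

*in $s^2\log^2(\Omega/\varepsilon)\,(\ell n\log N)^{O(1)}$ parallel steps of exact real arithmetic on $2N+1$ processors.*

*Proof* We run Algorithm 2 with tolerance $\varepsilon/2$. The accuracy follows from Theorem 5 and (3). The entries of $\mu^0$ are at most $2qh$, so $L=O(\log(Nq\Omega/\varepsilon))$. Since $\kappa=2hs$ and $\Gamma=(qh)^{O(1)}$, the number of iterations is within the stated bound. It remains to show that the setup and each iteration take $(qh)^{O(1)}$ parallel steps.

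The processor of leaf $\{k\}$ stores the data of stage $k$ and the corresponding rows of the at most $h$ frames on its path to the root. For each pattern and each level, one sweep eliminates the inner variables of all nodes on that level. As the Hessians are positive semidefinite, a singular one is recognized by a singular pivot block. This gives spanning vectors of the spaces $V_J$. Gram–Schmidt orthogonalization, with inner products summed along the tree, gives the initial frames.

Evaluating $F$, $\nabla F$ and $z(\mu)$ takes one sweep in the variables $\lambda$. Products with $G$ and $G^\top$ are broadcasts and sums along the tree. Lemma 2 is applied to one level at a time. Theorem 3 provides $\nu$ and $\bar\delta$, and one further sweep on (8) provides $\hat\delta$. The matrices $A$ and $\mathcal M$ are never formed. □

**Remark 1** The trajectory may violate the inequalities slightly. Each of its slacks differs from the optimal slack by at most $n\Omega^{3/2}\sqrt{2\varepsilon}$. Suppose that a lower bound $\zeta$ on the positive optimal slacks is known, and choose $\varepsilon$ so that this error is below $\zeta/2$. The rows with slack below $\zeta/2$ then form the active set, and one equality-constrained solve returns $z^*$ exactly.

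**Remark 2** If $s$ and $\Omega$ are unknown, one can try all powers of two for $s$ and $\log_2\Omega$, in the order of increasing bound (1). Each run is cut off at its bound, and the best dual value is kept. Accuracy $\varepsilon$ is then attained with a polylogarithmic overhead.

## 6 Warm and cold starts

An *arc* of a working set is a maximal interval on which $\mathcal W_k$ is constant. Its *type* is the corresponding subset of $\{1,\dots,n_d\}$. In this section, "solved" refers to the accuracy, the arithmetic model and the bound $\Omega$ of Theorem 6.

**Corollary 7** (Warm starts) *Let a working set $\mathcal W^0$ be given.*

*(i) If $\mathcal W^0$ differs from an optimal working set on at most $a\ge1$ stages, then (P) can be solved in $a^2\log^2(\Omega/\varepsilon)(n\log N)^{O(1)}$ parallel steps.*

*(ii) Suppose that $\mathcal W^0$ has $\ell$ arc types. If some optimal working set has at most $a$ arcs, each of which is a single stage or has one of these types, then (P) can be solved in $a^2\log^2(\Omega/\varepsilon)(\ell n\log N)^{O(1)}$ parallel steps.*

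*Proof* For (i), take $\mathcal W^0$ as the only pattern, so that $s\le2a+1$. For (ii), take the $\ell$ constant working sets as patterns, so that $s\le a$. □

Neither part requires the old and new data, trajectories or multipliers to be close. In (ii), arcs may be created, removed or reordered, and $\mathcal W^0$ may be wrong on every stage.

For systems with few inputs no previous solution is needed, because linear independence restricts the types of long arcs.

**Corollary 8** (Cold starts) *If some optimal working set has at most $a$ arcs, then (P) can be solved without any given pattern in*

$$
a^2\log^2(\Omega/\varepsilon)\,\big((n_d+1)^{n_u}\,n\log N\big)^{O(1)}
$$

*parallel steps.*

*Proof* Consider an arc of $T$ stages whose type has $j$ rows. Its $Tj$ inequality rows and its $(T-1)n_x$ interior dynamic rows are linearly independent, and they involve $T(n_x+n_u)$ variables. Hence $T(j-n_u)\le n_x$. An arc with $j>n_u$ therefore has at most $n_x$ stages, which we treat as single pieces.

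As patterns we take all constant working sets with at most $n_u$ rows per stage. Then $\ell\le(n_d+1)^{n_u}$ and $s\le n_xa$, and Theorem 6 applies. □

For a fixed number of inputs, this bound is polynomial in the state dimension, the number of path constraints and the number of arcs, and it is polylogarithmic in the horizon.

## 7 Conclusions and outlook

When the optimal working set switches rarely between given patterns, the low parallel cost of one Newton system extends to the complete solution of a strictly convex dynamic QP. The bound depends on the number of switches, and not on their positions or on the number of constraints that change status.

The result is a complexity bound, and it has limitations. The polynomial factors are large, and we have not implemented the method. We count exact arithmetic operations and do not analyze rounding errors. If the optimal multipliers grow exponentially with $N$, the factor $\log^2\Omega$ removes the advantage. The method is of barrier type, so it gives no iteration bound for the nonsmooth Newton method of [9] itself.

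Two questions remain open. The first is whether the factor $s^2$ can be lowered to $\sqrt s$, which would match the interior-point bound when $s$ is of order $N$. The second is whether the patterns can be dispensed with for systems with many inputs.
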